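# Faster Approximation for a Space Constraint Across Nests Under the Nested Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study assortment optimization under the nested logit model when the products of all nests share one space constraint. There are $m$ nests with $n$ products each, the dissimilarity parameters lie in $[0,1]$, and a customer who selects a nest buys within it. Feldman and Topaloglu gave a 4-approximation for this problem, and later work gave fully polynomial approximation schemes. We give a randomized scheme that obtains a $1-\epsilon$ fraction of the optimal expected revenue in
$$\tilde O\big(mn+m\,\epsilon^{-3/2}+(m_0+1)\,\epsilon^{-5/2+\theta}\big)$$
operations. Here, $m_0$ counts the nests whose dissimilarity parameter exceeds any fixed threshold below one, and $\theta>0$ is a small constant depending only on this threshold. The notation hides factors polylogarithmic in $mn/\epsilon$ and in the magnitude of the data. Thus, when the dissimilarity parameters stay away from one, the leading power of $1/\epsilon$ is paid only once, however many nests there are. With $\theta=0$, the algorithm is combinatorial. A positive $\theta$ uses the recent truly subquadratic algorithm for $(\min,+)$-convolution. We show that this dependence is unavoidable: an exponent below $5/2$, even for one nest, yields a truly subquadratic convolution algorithm.

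---

A retailer who adds a product to a shelf gains its sales, diverts some demand from its substitutes and gives up space. The nested logit model describes the diversion by grouping similar products into nests. When all nests compete for the same shelf, the retailer has to divide the space among the nests while deciding how to fill each share. Both decisions are knapsack problems, and the second one has a nonlinear objective.

Feldman and Topaloglu (2015) solve this problem exactly when all products take the same space. For general space requirements, the problem is NP-hard, and they obtain a 4-approximation from a linear program with $O(mn^4)$ constraints. Désir et al. (2022) and Segev (2022) improve the guarantee to $1-\epsilon$ through fully polynomial approximation schemes. In this paper, we ask how much computation such a guarantee requires.

**Main Contributions.** Theorem 1 gives the running time in the abstract, under the assumptions stated there. A benchmark helps to place it. A typical nest can be linearized on a grid of about $\epsilon^{-1/2}$ values. Each value gives a knapsack problem, which the schemes of Mao (2024) and Chen et al. (2024) handle in $\tilde O(n+\epsilon^{-2})$ time. Even if reading the products were free, this plan would cost $m\,\epsilon^{-5/2}$. We improve on both factors. The multiplier $m$ becomes $m_0+1$, at the price of an additive $m\,\epsilon^{-3/2}$, and the exponent falls below $5/2$.

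Two ideas account for the first improvement. An exchange argument shows that only a few nests, which we can identify beforehand, draw much value from more than one product. We also represent a discarded assortment by a lottery over retained ones, evaluated under exponential utility. Because the contribution of a nest has bounded curvature, this representation needs far fewer candidates than rounding does.

Theorem 11 explains the exponent $5/2$. For $\alpha\ge 3/2$, a scheme with running time $\tilde O(n+\epsilon^{-\alpha})$ for a single nest solves the decision version of $(\min,+)$-convolution of length $L$ in $\tilde O(L^{4\alpha/5})$ time.

**Related Literature.** Davis et al. (2014) study the unconstrained problem, and Gallego and Topaloglu (2014) constrain each nest separately. Rusmevichientong et al. (2009) prove NP-hardness under a space constraint and give a scheme for a fixed number of nests. The schemes of Désir et al. (2022) and Segev (2022) are the closest to ours. They are dynamic programs and cover more general choice models than we do. As far as we know, their running times multiply a power of the number of products by a power of $1/\epsilon$. Pham and Mai (2026) develop exact branch-and-cut methods. We take the fixed point formulation and the multiple choice knapsack viewpoint from Feldman and Topaloglu (2015). Our linearization is a quantitative form of the one in Gallego and Topaloglu (2014).

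Several tools come from the knapsack literature. Chan (2018) merges profit functions by $(\min,+)$-convolution. Mao (2024), building on Bringmann and Nakos (2021), keeps local convex hulls so that errors do not accumulate, and our covers add risk aversion to this idea. We also use the two-level color coding of Bringmann (2017) and a variant of the sandwich method analyzed by Rote (1992). Our reduction extends the encodings of convolution as a knapsack problem by Cygan et al. (2019) and Künnemann et al. (2017). The truly subquadratic convolution algorithm is due to Alman and Vassilevska Williams (2026); see Chan et al. (2026) for a simpler one.

**Organization.** Section 1 states the problem and the main theorem. Section 2 reduces the problem to a sum over nests. Section 3 develops covers and shows how to merge lists of candidates. Section 4 treats the knapsack problems arising in one nest. Section 5 proves the main theorem. Section 6 gives the reduction from convolution, and Section 7 concludes.

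## 1 Problem Formulation

In this section, we describe the model and state our result. The nests are $M=\{1,\ldots,m\}$ and the products in each nest are $N=\{1,\ldots,n\}$. Product $j$ of nest $i$ has preference weight $v_{ij}$, revenue $r_{ij}$ and space requirement $w_{ij}$. For $S\subset N$, let
$$V_i(S)=\sum_{j\in S}v_{ij},\qquad R_i(S)=\frac{\sum_{j\in S}v_{ij}r_{ij}}{V_i(S)},\qquad C_i(S)=\sum_{j\in S}w_{ij}.$$
Nest $i$ has dissimilarity parameter $\gamma_i\in[0,1]$, and the no purchase option has weight $v_0$. The problem is
$$z^*=\max\Big\{\Pi(S_1,\ldots,S_m):\sum_{i\in M}C_i(S_i)\le c\Big\},\qquad \Pi(S_1,\ldots,S_m)=\frac{\sum_{i}V_i(S_i)^{\gamma_i}R_i(S_i)}{v_0+\sum_{i}V_i(S_i)^{\gamma_i}},\tag{1}$$
where an empty nest contributes zero to both sums.

We assume that $v_0,v_{ij},r_{ij}\in[1/U,U]$ and that $w_{ij}\le c\le U$ are positive integers. Arithmetic, rounding, exponentials and logarithms count as single operations. We let $\Lambda=\log_2(2mnU/\epsilon)$, and $\tilde O$ hides powers of $\Lambda$. A number is *moderate* if it lies between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$.

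The $(\min,+)$-convolution of sequences $a$ and $b$ has entries $\min_{i+j=k}(a_i+b_j)$. We use the following result.

**Fact** (Alman and Vassilevska Williams 2026). *For some constant $\sigma\in(0,1]$, a randomized algorithm with bounded error computes the $(\min,+)$-convolution of two sequences of $L$ integers in $[0,K]$ in $O(L^{2-\sigma}\,\mathrm{polylog}(LK))$ time.*

The usual statement concerns polynomially bounded integers. The form above follows from the truly subquadratic 3SUM algorithm of the same paper. Indeed, there is a subquadratic reduction from convolution to 3SUM with overhead polylogarithmic in $K$ (Cygan et al. 2019), and 3SUM inputs can be reduced modulo a random prime. By taking the majority of $O(\Lambda)$ runs, we make all of our convolutions correct with probability at least $0.99$, and we treat them as correct below.

**Theorem 1** *Fix $\bar\gamma\in(0,1)$, let $\theta=\min\{\sigma/3,\,1-\bar\gamma\}$, and let $m_0$ be the number of nests with $\gamma_i>\bar\gamma$. For any $\epsilon\in(0,1)$, a randomized algorithm returns a feasible solution to problem* (1) *whose expected revenue is at least $(1-\epsilon)z^*$ with probability at least $2/3$. It uses*
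$$\tilde O\big(mn+m\,\epsilon^{-3/2}+(m_0+1)\,\epsilon^{-5/2+\theta}\big)$$
*operations, where the hidden constant depends only on $\bar\gamma$.*

The proof remains valid with $\sigma=\theta=0$, in which case the Fact is not needed.

## 2 Fixed Point Representation

In this section, we replace the ratio in (1) by a sum over nests and linearize each term. It is enough to prove a guarantee of $1-O(\epsilon\Lambda)$ for $\epsilon\le 1/100$, since we can divide $\epsilon$ by a polylogarithmic factor. We may also assume that $\gamma_i\ge\epsilon$ for all $i$. Raising a smaller $\gamma_i$ to $\epsilon$ changes $V_i(S)^{\gamma_i}$ by a factor of at most $(nU)^\epsilon$ in either direction.

Given a trial revenue $z$, we keep only the products with $r_{ij}\ge(1+\epsilon)z$ and give them margins $\rho_{ij}=r_{ij}-z$. Over these products, let
$$g_i(S)=V_i(S)^{\gamma_i-1}\sum_{j\in S}v_{ij}\rho_{ij},\qquad f(z)=\max\Big\{\sum_{i\in M}g_i(S_i):\sum_{i\in M}C_i(S_i)\le c\Big\},\tag{2}$$
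with $g_i(\emptyset)=0$.

**Lemma 2** *Given a procedure that returns a feasible solution to problem* (2) *of value at least $(1-12\epsilon)f(z)$, we can obtain expected revenue at least $(1-13\epsilon)z^*$ with $O(\Lambda)$ calls at moderate values of $z$.*

*Proof.* Call a trial successful if the returned value is at least $v_0z$. Rearranging shows that this happens exactly when the returned assortment has expected revenue at least $z$.

Suppose that $z\le(1-12\epsilon)z^*$. An optimal solution to (1) satisfies $\sum_iV_i(S_i)^{\gamma_i-1}\sum_{j\in S_i}v_{ij}(r_{ij}-z^*)=v_0z^*$. Deleting the products with $r_{ij}<z^*$ does not decrease any term, and neither does replacing $z^*$ by $z$. All remaining products are kept in (2). So $f(z)\ge v_0z^*$ and the trial succeeds.

Since $1/(2U^3)\le z^*\le U$, bisection over the powers of $1+\epsilon$ finds a successful $z$ such that $(1+\epsilon)z$ fails. Then $(1+\epsilon)z>(1-12\epsilon)z^*$. □

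From now on, we fix $z$ with $f(z)>0$ and an optimal solution $(S_1^*,\ldots,S_m^*)$ to (2). We divide the margins by each moderate power of two in turn and keep the best outcome. In the analysis of the guarantee, we can therefore assume that
$$1/2<f(z)\le 1.\tag{3}$$
Our running time bounds hold whether or not this guess is right.

When discussing one nest, we drop its index. For $u>0$, define
$$\ell_u(S)=\frac1\gamma\sum_{j\in S}v_j\big(\rho_j-(1-\gamma)u\big),\qquad u(S)=\frac{\sum_{j\in S}v_j\rho_j}{V(S)}.$$

**Lemma 3** *If $\ell_u(S)\ge0$, then $g(S)\ge u^{1-\gamma}\ell_u(S)^\gamma$. If $S\neq\emptyset$ and $u=(1-t)\,u(S)$ with $0\le t\le1/2$, then*
$$u^{1-\gamma}\ell_u(S)^\gamma\ge\big(1-\min\{t,\,2t^2/\gamma\}\big)\,g(S).$$

*Proof.* The weighted arithmetic-geometric mean inequality gives
$$\sum_{j\in S}v_j\rho_j=\gamma\,\ell_u(S)+(1-\gamma)\,uV(S)\ge\ell_u(S)^\gamma\,(uV(S))^{1-\gamma},$$
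which is the first claim. For the second, the ratio of $u^{1-\gamma}\ell_u(S)^\gamma$ to $g(S)$ is $(1-t)^{1-\gamma}(1+(1-\gamma)t/\gamma)^\gamma$, which is at least $1-t$. By $\ln(1-t)\ge-t-t^2$ and $\ln(1+s)\ge s-s^2/2$, its logarithm is also at least $-2t^2/\gamma$. □

## 3 Lists of Candidate Assortments

In this section, we define what it means for a short list to represent an assortment, and we show how to merge two lists.

### 3.1 Covers

A *list* is a finite set of entries $(x,w)$, with profit $x\ge0$ and integer space $0\le w\le\bar w=mnU$. Every entry that we construct stands for an assortment with space $w$ and profit at least $x$. We write $\mathcal L_1+\mathcal L_2$ for the set of all pairwise sums, and we add lists only when they involve disjoint sets of products.

A list *$(\delta,\eta)$-covers* a pair $(x,w)$ if there are a random entry $(X,W)$ of the list and a random variable $D$, on a common finite probability space, such that
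$$X\ge x-\delta+D,\qquad \mathbb E\,W\le w,\qquad \max D-\min D\le\eta,\qquad \mathbb E\,e^{-D}\le1.$$
We call $\delta$ the *loss* and $\eta$ the *spread*. A *neutral* cover has $\mathbb E\,D\ge0$ in place of the last condition.

By lowering $D$ by a constant, we can make the last condition an equality, in which case $|D|\le\eta$. In particular, truncating the profits of the list at any level of at least $x+\eta$ preserves the cover.

**Lemma 4**

(a) *A cover of either kind contains an entry with $W\le w$ and $X\ge x-\delta-\eta$.*

(b) *A neutral $(\delta,\eta)$-cover is a $(\delta+\eta^2,\eta)$-cover.*

(c) *If $\mathcal L$ $(\delta,\eta)$-covers a pair and $\mathcal L'$ $(\delta',\eta')$-covers every entry of $\mathcal L$, then $\mathcal L'$ $(\delta+\delta',\eta+2\eta')$-covers the pair.*

(d) *If $\mathcal L_h$ $(\delta_h,\eta)$-covers $(x_h,w_h)$ for $h=1,\ldots,k$, then $\sum_h\mathcal L_h$ $(\sum_h\delta_h,\eta)$-covers $\sum_h(x_h,w_h)$. The same holds for neutral covers.*

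*Proof.* For (a), take an outcome with $W\le w$. Part (b) follows from Hoeffding's lemma, which gives $\mathbb E\,e^{-D}\le e^{-\mathbb ED+\eta^2/8}$. For (c), draw an entry of $\mathcal L$, draw from the cover of this entry, and add the two variables $D$. The second variable lies in $[-\eta',\eta']$.

For (d), keep the outcomes of each cover, but let their probability vectors $\pi_h$ vary subject to $\sum_h\mathbb E_{\pi_h}W_h\le\sum_hw_h$. On this polytope, the function $-\sum_h\ln\mathbb E_{\pi_h}e^{-D_h}$ is convex. It is nonnegative at the original probabilities, so it is nonnegative at some vertex. A vertex has at most $k+1$ positive coordinates, so at most one $\pi_h$ is not a point mass. At this vertex, $D=\sum_hD_h$ has spread at most $\eta$ and satisfies $\mathbb E\,e^{-D}\le1$. For neutral covers, use the function $\sum_h\mathbb E_{\pi_h}D_h$. □

To construct covers, we use the following form of linear programming duality.

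> (D) If for every $\lambda\ge0$ a finite set has a point $(y,w)$ with $y+\lambda w\le y_0+\lambda w_0$, then some random point of the set satisfies $\mathbb E\,y\le y_0$ and $\mathbb E\,w\le w_0$.

### 3.2 Merging Two Lists

Consider a finite set of points $(y,w)$ with integer $w\in[0,\bar w]$. Suppose that an oracle returns, for each $\lambda>0$, a minimizer $(y(\lambda),w(\lambda))$ of $y+\lambda w$. The value $y(\lambda)$ is nondecreasing in $\lambda$, and we assume that it varies by at most one.

**Lemma 5** *Let $0<\delta\le1$, let $J=[\lambda_1,\lambda_1e^\tau]$ with $\lambda_1>0$, and let $h=y(\lambda_1e^\tau)-y(\lambda_1)$. With $O(1+\sqrt{\tau h/\delta})$ oracle calls, we can find a set of minimizers that attains $\min(y+\lambda w)$ within $\delta$ for every $\lambda\in J$ and for every $\lambda\ge 0$ outside $[\delta/\bar w,2]$.*

*Proof.* The minimizer at $\delta/\bar w$ is within $\delta$ for all smaller $\lambda$. The minimizer at $2$ has the smallest $w$, so it is optimal for all larger $\lambda$.

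Bisect $J$ on the logarithmic scale until every piece $[a,b]$ satisfies $\ln(b/a)\,(y(b)-y(a))\le\delta$, and keep the minimizers at all endpoints. For $\lambda\in[a,b]$, optimality at $b$ gives $b\,(w(\lambda)-w(b))\ge y(b)-y(\lambda)$. Thus, the error from using the minimizer at $b$ is at most $(1-\lambda/b)(y(b)-y(\lambda))\le\delta$.

Among the pieces of logarithmic length $t$, at most $\min\{\tau/t,\,ht/\delta\}$ are split. The sum over $t=\tau,\tau/2,\ldots$ is $O(\sqrt{\tau h/\delta})$. □

**Lemma 6** *Let $\mathcal L_1$ and $\mathcal L_2$ have profits at most $B_1$ and $B_2$, where $B_1\ge B_2$. Let $0<\delta\le B_2$ and $0<\eta\le\min\{1,B_2\}$. We can compute a list that $(\delta,\eta)$-covers every entry of $\mathcal L_1+\mathcal L_2$ in*
$$\tilde O\bigg(|\mathcal L_1|+|\mathcal L_2|+\frac{B_1B_2}{\delta}\Big[1+\frac1\eta\min\Big\{\sqrt{\delta/\eta},\ (\delta/B_2)^\theta\Big\}\Big]\bigg)$$
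*operations.*

*Proof.* By rescaling, it suffices to obtain loss $O(\delta)$ and spread $O(\eta)$. Let $\beta=(\delta/B_2)^\theta\le1$.

First, assume that $\sqrt{\delta/\eta}>\beta$. Round the profits down to multiples of $\delta$ and store the least space for each multiple, using a large integer for missing ones. Cut the longer array into blocks of the length of the shorter one and apply the Fact. The result has loss $2\delta$ and spread zero. The convolutions take
$$\tilde O\Big(\frac{B_1}{B_2}\Big(\frac{B_2}{\delta}\Big)^{2-\sigma}\Big)\le\tilde O\Big(\frac{B_1B_2}{\delta\eta}\cdot\frac\eta\delta\,\beta^3\Big)\le\tilde O\Big(\frac{B_1B_2}{\delta\eta}\,\beta\Big)$$
operations. The pair behind any one output entry can later be found by a linear scan.

Second, assume that $\sqrt{\delta/\eta}\le\beta$, so that $\delta\le\eta$. Partition each list into profit windows of length $\eta$. Measure profits from the left end of their window and map each entry to $(y,w)=(e^{-x},w)$, so that $y\in[e^{-\eta},1]$. The convex hull of each window provides the oracle of Lemma 5 in logarithmic time.

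Let $\tau=\max\{\eta,\sqrt{\delta/\eta}\}$. Cover $[\delta/\bar w,2]$ by the $\tilde O(1/\tau)$ overlapping bands $J_b=(\delta/\bar w)\,[e^{b\tau},e^{(b+2)\tau}]$, $b=0,1,\ldots$. For a window $P$ of $\mathcal L_1$ and a window $Q$ of $\mathcal L_2$, let $P_b$ and $Q_b$ be the sets that Lemma 5 gives for $J_b$. We output the entries of $P_b+Q_b$ for all $b$ and all pairs of windows.

For each window, the values $h$ in Lemma 5 add up to at most $2\eta$ over the bands. Therefore,
$$\sum_b|P_b||Q_b|\le\sum_b\big(|P_b|^2+|Q_b|^2\big)=\tilde O\Big(\frac1\tau+\frac{\tau\eta}\delta\Big)=\tilde O\Big(\sqrt{\frac\eta\delta}+\frac{\eta^2}\delta\Big).$$
Multiplying by the $O(B_1B_2/\eta^2)$ pairs of windows gives the running time.

To check the cover, take $(y_1,w_1)\in P$, $(y_2,w_2)\in Q$ and $\lambda\ge0$. Choose a band containing $[\lambda,\lambda e^\eta]\cap[\delta/\bar w,2]$. Let $(y_1',w_1')\in P_b$ be best for the multiplier $\lambda/y_2$, and then let $(y_2',w_2')\in Q_b$ be best for $\lambda/y_1'$. Both multipliers lie in $[\lambda,\lambda e^\eta]$, so two uses of Lemma 5 give
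$$y_1'y_2'+\lambda(w_1'+w_2')\le y_1y_2+\lambda(w_1+w_2)+2\delta.$$
By (D), a random output entry $(X,W)$ from this pair of windows satisfies $\mathbb E\,W\le w_1+w_2$ and $\mathbb E\,e^{-X}\le y_1y_2+2\delta\le e^{15\delta}y_1y_2$, where we use $y_1y_2\ge e^{-2}$. Since $X\in[0,2\eta]$, this is a $(15\delta,2\eta)$-cover. □

## 4 Knapsack Problems Within a Nest

Lemma 3 turns a nest into many knapsack problems over the same products. In this section, we show how to treat each of them without reading the products again.

A *query* consists of $\mu\ge0$ and moderate numbers $h,\delta,\eta,Y$ with $\delta\le\eta\le\min\{1,Y\}$ and $Y\le8$. It assigns the profit $x_j=v_j(\rho_j-\mu)/h$ to product $j$, and we write $x(S)=\sum_{j\in S}x_j$. A set $S$ is *admissible* if its products have nonnegative profits, $x(S)\le8$, and $x(S\setminus\{j\})\le Y$ for some $j$.

**Theorem 7** *After randomized preprocessing with $\tilde O(n)$ operations, we can answer a query with a list in*
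$$\tilde O\Big(\frac1\delta\Big[1+\frac{Y^{1-\theta}\delta^\theta}{\eta}\Big]\Big)\tag{4}$$
*operations. For any fixed query and admissible set $S$, the list $(\delta,\eta)$-covers $(x(S),C(S))$ with probability at least $1-1/(24m)$.*

*Proof.* It suffices to obtain loss $\tilde O(\delta)$ and spread $\tilde O(\eta)$, since we can divide $\delta$ and $\eta$ by a common polylogarithmic factor. Let $\zeta=\min\{\eta,\sqrt\delta\}$, so that $\zeta\ge\delta$.

*Classes.* Fix a moderate power of two $\Delta$, so small that the products with $0\le\rho_j-\mu<2\Delta$ have total profit at most $\delta$ in every query. A *class* consists of the products whose margins lie in a dyadic interval $I$ of moderate length at least $\Delta$ and whose preference weights lie in some $[2^t,2^{t+1})$. Each product belongs to $O(\Lambda)$ classes.

A query uses the maximal intervals $I$ that lie to the right of $\mu$ at distance at least $|I|$. These intervals are disjoint, there are at most two of each length, and they contain all margins of at least $\mu+2\Delta$. We thus obtain $O(\Lambda^2)$ disjoint classes, and the profits in each lie in $[s/4,s]$ for a known $s$. Classes with $s>32$ do not meet $S$ and are ignored. The others are of three types:

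- A class is *large* if $s>4Y$. The set $S$ has at most one product in all large classes together.
- A class is *medium* if $\zeta<s\le4Y$. The set $S$ has profit at most $Y+s$ in it, and hence at most $20Y/s$ products.
- A class is *small* if $s\le\zeta$. The set $S$ has profit at most $2Y$ in it.

*Choosing one product.* Let $Q$ be a subset of a class, fixed during preprocessing. Sort $Q$ by space and build a balanced tree on it. At each node, store the convex hull of the points $(v_j\rho_j,v_j,w_j)$ below the node. A three-dimensional hull can be prepared in nearly linear time to answer extreme point queries in logarithmic time (Dobkin and Kirkpatrick 1990). So, after $\tilde O(|Q|)$ operations, we can maximize $x_j-\lambda w_j$ over any contiguous range in $\tilde O(1)$ operations.

Given a query with $s\ge\zeta$, find by binary search the first product with $x_j\ge t\zeta$, for each $t=0,1,\ldots,\lfloor s/\zeta\rfloor$. These products cut $Q$ into $O(s/\zeta)$ ranges. In each range, the first product has the least space, and no profit exceeds its profit by $\zeta$. Hence, the maximizers in a range have profits within $\zeta$ of each other.

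Apply Lemma 5 to each range with $y=-x$, a tolerance $\beta\le1$ and $J=[\beta/\bar w,2]$. Collect the results, along with the empty assortment, in a list $\mathcal L(Q,\beta)$. By (D), this list is a neutral $(\beta,\zeta)$-cover of every product in $Q$. Building it costs
$$\tilde O\big((s/\zeta)(1+\sqrt{\zeta/\beta})\big).\tag{5}$$

*Large classes.* The *large list* is the union of $\{(0,0)\}$ and the lists $\mathcal L(Q,\delta)$ over the large classes $Q$. By (5), it costs $\tilde O(1/\delta)$.

*Medium classes.* During preprocessing, for every class and every moderate integer power of two $k$, we throw the products independently into $k$ bins. In each bin, we draw $q$ independent random colorings with $q^2$ colors, where $q$ is a sufficiently large multiple of $\Lambda$. We build the tree above for each nonempty color. Each product occurs in $\tilde O(1)$ trees.

For a medium class, the query uses the smallest $k\ge20Y/s$. By a Chernoff bound, each bin receives at most $q$ products of $S$, except with probability $2^{-\Omega(q)}$. In that case, each coloring gives them distinct colors with probability at least $1/2$. Thus, with probability at least $1-1/(24m)$, every bin of every medium class has a coloring that separates the products of $S$. We assume this event.

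We form $\mathcal L(Q,\delta s/32)$ for each color $Q$. A class has $\tilde O(Y/s)$ colors, so (5) gives a total cost of
$$\tilde O\Big(\frac{Y}{\zeta\sqrt\delta}\Big)\le\tilde O\Big(\frac1\delta+\frac{Y}{\eta\sqrt\delta}\Big),$$
which is within (4). The losses for the products of $S$ add up to at most $\delta$.

*Small classes.* Here, we group products into bundles. Place product $j$ at the point whose first coordinate is the relative position of $\rho_j$ in $I$ and whose second coordinate is $\ln(w_j/v_j)$. These points lie in a $1\times O(\Lambda)$ rectangle.

For each moderate integer power of two $b$, preprocessing passes through the dyadic grids with sides $\tau=\tau_0,2\tau_0,\ldots,1$. Here, $\tau_0$ is moderate and satisfies $n\tau_0\le\delta$ for all queries. In each square, we form as many bundles of $b$ products as possible from the products that are still unbundled. We discard what is left at the end.

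The query uses the smallest $b$ with $bs\ge\delta$, so the bundles have profits in $[\delta/4,2\zeta]$. We claim that, for all $\lambda\ge0$,
$$\sum_j(x_j-\lambda w_j)^+\le\sum_Z\big(x(Z)-\lambda C(Z)\big)^++O(\Lambda^2\delta),\tag{6}$$
where $j$ ranges over the class and $Z$ over its bundles.

The claim is immediate if $b=1$, so assume that $bs<2\delta$. The discarded products number $O(\Lambda b)$ and contribute $O(\Lambda\delta)$. The quantity $(x_j-\lambda w_j)/v_j$ is a continuous function of the position of $j$, increasing in the first coordinate and nonincreasing in the second. A bundle loses nothing in (6) unless this function takes both signs on the square where the bundle was formed. By monotonicity, each descending diagonal of the grid has at most one such square, so there are $O(\Lambda/\tau)$ of side $\tau$.

The function vanishes somewhere in such a square. Across the square, both $\rho-\mu$ and $w/v$ change by a factor of $1+O(\tau)$. Hence, its products satisfy $|x_j-\lambda w_j|=O(\tau s)$. The finest grid therefore loses $O(n\tau_0s)=O(\delta)$. In every other grid, a square starts with fewer than $4b$ unbundled products, so the grid loses $O(\Lambda/\tau)\cdot4b\cdot O(\tau s)=O(\Lambda\delta)$. This proves (6).

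By duality, (6) shows that bundling lowers the value of the fractional knapsack problem by $O(\Lambda^2\delta)$ at every capacity. Order the bundles by decreasing ratio of profit to space. A lottery between two consecutive prefixes is then a neutral $(O(\Lambda^2\delta),2\zeta)$-cover of the part of $S$ in this class. Only prefixes with profit at most $2Y+2\zeta\le4Y$ are needed, and these $O(1/\delta)$ prefixes form the list of the class.

Up to the factor $1/h$, the ratio of a bundle is linear in $\mu$. A tree of hulls therefore finds the best bundle in any range of a fixed ordering. We keep ranges in a heap and split a range at each reported bundle, which produces the list in $\tilde O(1/\delta)$ operations.

*Merging.* For each bin and coloring, add the lists of the colors. Take the union over the colorings of the bin. Then add over the bins, add over the medium and small classes, and finally add the large list. We carry out the sums along balanced binary trees, using Lemma 6 at each node.

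Attach a profit bound to each list: $s$ for a color, $4Y$ for a small class, the common bound for a union, and twice the larger bound for a sum. In every addition except the last, let $B\geq\zeta$ be the larger of the two bounds, and use loss $\delta B$ and spread $\min\{\eta,B\}$. Since $ks=O(Y)$, the values $B$ add up to $\tilde O(Y)$.

Reading a list is charged to its construction. If $B\ge\eta$, then the addition costs $\tilde O((B/\delta)(1+\delta^\theta/\eta))$. If $B<\eta$, then $B\ge\zeta=\sqrt\delta$, and it costs $\tilde O((B/\delta)(1+\sqrt\delta/B))=\tilde O(B/\delta)$. The total is within (4). The last addition uses loss $\delta$ and spread $\eta$, with $Y\le B_2=\tilde O(Y)$ and $B_1=\max\{32,B_2\}$. Its cost is also within (4).

*The cover.* A *selection* chooses one coloring in each bin and one entry from each initial list that is then in use. By Lemma 4(c,d) and induction on the tree, the final list covers the sum of any selection with loss $\tilde O(\delta)$ and spread $\tilde O(\eta)$.

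Now use the colorings that separate $S$. By Lemma 4(d), the sums of the selections form a neutral $(\tilde O(\delta),2\zeta)$-cover of $(x(S),C(S))$. Lemma 4(b) turns it into a cover at an extra loss of $4\zeta^2\le4\delta$, and Lemma 4(c) completes the proof. □

## 5 Space Constraint

In this section, we prove Theorem 1. Section 5.1 decides how much effort each nest deserves. Section 5.2 builds its candidates, and Section 5.3 combines the nests.

### 5.1 Screening the Nests

Suppose that part of an optimal assortment carries at most half of the linearized profit of its nest. This part would be worth more on its own than it contributes at the margin. Therefore, few other nests can match its value in the same space. The next lemma makes this observation precise.

**Lemma 8** *In $\tilde O(mn)$ operations, we can compute numbers $y_i\ge\epsilon$ with $\sum_iy_i\le m_0+m\epsilon+O(\Lambda)$ such that the following holds with probability at least $11/12$. Every nonempty $S_i^*$ can be partitioned into one product and two sets $T_1,T_2$ with $g_i(T_1),g_i(T_2)\le2y_i$. Moreover, $\ell_u(\{j\})\ge0$ for all $j\in S_i^*$ and $u\le u(S_i^*)$.*

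*Proof.* Write $S=S_i^*$, $u=u(S)$ and $\ell=\ell_u$, so that $g_i(S)=u^{1-\gamma_i}\ell(S)^{\gamma_i}$. If $\ell(\{j\})<0$ for some $j\in S$, then deleting $j$ increases $g_i$ by Lemma 3. This proves the last claim. Order $S$ arbitrarily and remove the first product at which the running sum of $\ell$ exceeds $\ell(S)/2$. The sets $T_1$ and $T_2$ before and after this product satisfy $\ell(T_1),\ell(T_2)\le\ell(S)/2$.

Let $\kappa=(2-2^{\bar\gamma})/4$. We first build a coarse list for each nest. For each moderate power $u'$ of $1-\kappa/2$ and each moderate power of two $H$, query Theorem 7 with $x_j=\ell_{u'}(\{j\})/H$, $\delta=\eta=\kappa$ and $Y=8$. Give each resulting entry $(X,W)$ the profit $(u')^{1-\gamma_i}(HX)^{\gamma_i}$, which is valid by Lemma 3. This takes $\tilde O(n)$ operations per nest.

Consider a fixed nonempty set $T$. Round $u(T)$ down to a grid value $u'$, delete the products with negative profit, and take the $H$ that puts the remaining profit in $[4,8)$. By Lemmas 3 and 4(a), with probability at least $1-1/(24m)$, the coarse list has an entry with space at most $C_i(T)$ and profit at least $(1-\kappa/2)^2g_i(T)\ge(1-\kappa)g_i(T)$. We assume this for the sets $T_1,T_2$ of all nests.

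For each power $y$ of $1-\kappa$ in $[\epsilon,1]$, let $\omega_i(y)$ be the least space of a coarse entry of nest $i$ with profit at least $y$, or infinity if there is none. Mark at $y$ the $\lfloor1/(\kappa y)\rfloor+1$ nests with the smallest $\omega_i(y)$, or all nests if there are fewer. If $\gamma_i>\bar\gamma$, set $y_i=1$. Otherwise, let $y_i$ be the largest $y$ at which nest $i$ is marked, or $\epsilon$ if there is none. Each $y$ contributes at most $1/\kappa+1$ to $\sum_iy_i$, which gives the stated bound.

Let $T\in\{T_1,T_2\}$. By (3), $g_i(T)\le1$, so we only need to consider $\gamma_i\le\bar\gamma$. By Lemma 3 and concavity, deleting $T$ from $S$ loses at most
$$u^{1-\gamma_i}\big[\ell(S)^{\gamma_i}-(\ell(S)-\ell(T))^{\gamma_i}\big]\le(2^{\gamma_i}-1)\,u^{1-\gamma_i}\ell(T)^{\gamma_i}\le(1-4\kappa)\,g_i(T).\tag{7}$$
Suppose that $g_i(T)>2y_i$, and let $y$ be the largest power of $1-\kappa$ not exceeding $(1-\kappa)g_i(T)$. Then $y>(1-\kappa)^2g_i(T)>y_i$, so nest $i$ is not marked at $y$, although $\omega_i(y)\le C_i(T)$. Hence, more than $1/(\kappa y)$ other nests $l$ have $\omega_l(y)\le C_i(T)$. By (3), one of them has $g_l(S_l^*)<\kappa y$.

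Delete $T$ from nest $i$ and replace $S_l^*$ by the assortment attaining $\omega_l(y)$. The solution stays feasible. Nest $l$ gains more than $(1-\kappa)y>(1-3\kappa)g_i(T)$, which exceeds the loss in (7). This contradicts optimality. □

### 5.2 Constructing Candidate Assortments

The next lemma uses the screening to shorten the queries. Its proof also shows why covers use exponential utility: this utility is at least as risk averse, in the sense of Pratt (1964), as $t^\gamma$ on $t\ge1$.

**Lemma 9** *For each nest $i$, we can compute a list $\mathcal A_i$, with profits measured by $g_i$, in $\tilde O(n+\epsilon^{-3/2}+y_i\,\epsilon^{-5/2+\theta})$ operations. Given the event in Lemma 8, with probability at least $1-1/(24m)$, this list is a neutral $(3\epsilon\,g_i(S_i^*),\epsilon)$-cover of $(g_i(S_i^*),C_i(S_i^*))$.*

*Proof.* Preprocess the nest with fresh randomness and let $\delta=\epsilon/\gamma\le1$. Consider every moderate power $u$ of $1-\sqrt{\epsilon\gamma}$ and every moderate power of two $H$ such that $p=u^{1-\gamma}H^\gamma\le1$. Query Theorem 7 with
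$$x_j=\frac{\ell_u(\{j\})}{H},\qquad\eta=\min\{1,\delta/p\},\qquad Y=\max\Big\{\eta,\ \min\big\{8,\ 2(2y_i/p)^{1/\gamma}\big\}\Big\}.$$
For each entry $(X,W)$ of the answer, put $(pX^\gamma,W)$ into $\mathcal A_i$. This profit is valid by Lemma 3. We also include the empty assortment.

If $\eta=1$ or $Y=\eta$, then (4) is $\tilde O(1/\delta)$. Otherwise, $\eta=\delta/p$ and $Y^{1-\theta}=O(y_i/p)$. The last bound is clear when $2y_i\ge p$. When $2y_i<p$, we have $y_i<1$, so $\gamma\le\bar\gamma\le1-\theta$ and the bound follows again. Thus, a query costs $\tilde O(1/\delta+y_i\,\delta^{\theta-2})$. Multiplying by the $\tilde O(1/\sqrt{\epsilon\gamma})$ queries gives the stated running time.

For the cover, assume that $S=S_i^*$ is nonempty. Round $u(S)$ down to a grid value $u$ and choose $H$ with $x(S)\in[4,8)$. By Lemma 3,
$$p\le p\,x(S)^\gamma\le g(S)\le1\qquad\text{and}\qquad p\,x(S)^\gamma\ge(1-2\epsilon)\,g(S).$$
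By Lemmas 3 and 8, the products of $S$ have nonnegative profits and $p\,x(T)^\gamma\le2y_i$ for $T\in\{T_1,T_2\}$. So $S$ is admissible for one of our queries. Take the variable $D$ of its cover, with $|D|\le1$, and let $\bar x=x(S)-\delta\ge3$.

For $t\ge1$, we have
$$t^\gamma\ge\bar x^\gamma+\gamma\,\bar x^{\gamma-1}\big(1-e^{\bar x-t}\big).$$
Indeed, the two sides agree at $t=\bar x$, and the derivative of their difference is $\gamma e^{-t}(t^{\gamma-1}e^t-\bar x^{\gamma-1}e^{\bar x})$, which has the sign of $t-\bar x$. Taking $t=\bar x+D$ and using $\mathbb E\,e^{-D}\le1$, we get
$$\mathbb E\big[p(\bar x+D)^\gamma\big]\ge p\,\bar x^\gamma\ge p\,x(S)^\gamma-p\gamma\delta\ge(1-3\epsilon)\,g(S).$$
The variable $p(\bar x+D)^\gamma$ never exceeds $pX^\gamma$, and its spread is at most $p\gamma\eta\le\epsilon$. This gives the neutral cover. □

### 5.3 Combining the Nests

It remains to solve a multiple choice knapsack problem. We merge the nests in random order, so that two valuable groups rarely meet near the bottom of the tree.

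**Lemma 10** *Given lists $\mathcal A_1,\ldots,\mathcal A_m$, we can compute a list of their combinations in $\tilde O(\sum_i|\mathcal A_i|+m/\epsilon+\sqrt m\,\epsilon^{-2+\theta})$ operations with the following property. For any fixed choice of one entry from each $\mathcal A_i$ with total profit at most one, the list $(\epsilon,\epsilon)$-covers their sum with probability at least $7/8$.*

*Proof.* Pad with lists $\{(0,0)\}$ so that $m=2^d\ge2$, and assign the lists to the leaves of a complete binary tree in uniformly random order.

Consider an internal node on a level with $k$ nodes. For every pair $t',t''\in[1/m,1]$ of powers of two with $t't''\le16d/k$, let $t=\max\{t',t''\}$ and $\eta=\min\{\epsilon,t\}$. Truncate the profits of the two children at $3d\max\{t',\eta\}$ and $3d\max\{t'',\eta\}$, respectively. Then apply Lemma 6 with loss $\epsilon t$ and spread $\eta$. The list of the node is the union of the results.

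Let $s=\min\{t',t''\}$. If $s\le\eta$, then a merge costs $\tilde O(1/\epsilon)$ beyond reading its input. Otherwise, $\eta=\epsilon$ and it costs $\tilde O(1/\epsilon+\epsilon^{\theta-2}s^{1-\theta}t^\theta)$. Since $\theta\le1/2$, we have $s^{1-\theta}t^\theta\le\sqrt{st}=\tilde O(1/\sqrt k)$. Summing over the nodes gives the running time.

Let $x_\nu$ be the profit of the fixed entries below node $\nu$, and let $t_\nu$ be the smallest power of two that is at least $\max\{x_\nu,1/m\}$. Denote the children of $\nu$ by $\nu'$ and $\nu''$. On a level with $k$ nodes, an ordered pair of distinct lists falls below $\nu'$ and $\nu''$ for a common $\nu$ with probability at most $1/(2k)$. So the expectation of $\sum_\nu x_{\nu'}x_{\nu''}$ over the level is at most $1/(2k)$. By Markov's inequality, with probability at least $7/8$, this sum is at most $4d/k$ on all levels. In this case,
$$t_{\nu'}t_{\nu''}\le4\max\{x_{\nu'}x_{\nu''},1/m\}\le16d/k,$$
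so every node $\nu$ tries the pair $(t_{\nu'},t_{\nu''})$.

By induction and Lemma 4(c,d), the list of a node $\nu$ of height $h$ covers the fixed entries below it with spread at most $2h\min\{\epsilon,t_\nu\}$. Truncation is harmless because $x_\nu+2dt_\nu\le3dt_\nu$. Each level adds a loss of at most $\epsilon\sum_\nu t_\nu\le3\epsilon$. Running the procedure with $\epsilon/(3d)$ in place of $\epsilon$ proves the lemma. □

*Proof of Theorem 1.* Apply Lemmas 8 and 9, and suppose that they succeed. By Lemma 4(a,d) and (3), we can choose one entry from each $\mathcal A_i$ with total space at most $c$ and total profit between $f(z)-4\epsilon$ and one. Apply Lemma 10 with fresh randomness. By Lemma 4(a), its list has an entry with space at most $c$ and profit at least $f(z)-6\epsilon\ge(1-12\epsilon)f(z)$. We take the best feasible entry and recover its assortment by tracing back through the merges.

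The failure probability is at most $1/12+1/24+1/8=1/4$. Keeping the best of $O(\Lambda)$ repetitions makes all calls in Lemma 2 succeed with probability at least $0.99$. We check the feasibility of each output directly, and fall back on the empty assortment if necessary. The total number of operations is
$$\tilde O\Big(mn+m\,\epsilon^{-3/2}+(m_0+m\epsilon+1)\,\epsilon^{-5/2+\theta}+\sqrt m\,\epsilon^{-2+\theta}\Big).$$
Since $\sqrt m\,\epsilon^{-2+\theta}\le m\,\epsilon^{-3/2}+\epsilon^{-5/2+2\theta}$, the theorem follows. □

## 6 Reduction from Convolution

In this section, we show that an exponent below $5/2$ requires fast convolution. The *decision version* of $(\min,+)$-convolution takes three sequences $a^1,a^2,a^3$ of $L$ integers in $[0,K]$, indexed from zero, along with integers $T$ and $B\in[0,3K]$. It asks whether some $i_1+i_2+i_3=T$ satisfies $a^1_{i_1}+a^2_{i_2}+a^3_{i_3}\le B$. This problem includes checking a proposed entrywise lower bound on a convolution. A truly subquadratic algorithm for that check gives one for convolution itself (Cygan et al. 2019).

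**Theorem 11** *Let $\alpha\ge3/2$. If problem* (1) *with $m=1$ and $\gamma_1=1/2$ has an approximation scheme using $\tilde O(n+\epsilon^{-\alpha})$ operations, then the decision version can be solved in $O(L^{4\alpha/5}\,\mathrm{polylog}(LK))$ operations, with the same success probability.*

*Proof.* Let $G=\lceil L^{1/5}\rceil$ and $b=G^4$. Cut each sequence into at most $G$ blocks of length $b$, where the last one may be shorter. Call a triple of blocks, one from each sequence, relevant if $T$ minus the sum of their starting indices lies in $[0,3b)$. There are at most $3G^2$ relevant triples. Number them $t=1,2,\ldots$ and let $T_t$ be this difference.

For each relevant triple $t$ and each position in its three blocks, create a product $j$. Let $e\in[0,b)$ be the offset of the position and let $a_j$ be the sequence entry there. According to whether the position is in the first, second or third sequence, set
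$$p_j=10\,(12b)+e,\qquad p_j=11\,(12b)+e,\qquad p_j=13\,(12b)+e+3b-T_t.$$
With $P=34\,(12b)+3b$, define
$$r_j=1+\frac{t}{3G^2},\quad v_j=\frac{p_j}{r_j^2},\quad w_j=(3K+1)p_j+a_j,\quad c=(3K+1)P+B,\quad v_0=P^2.$$
Every feasible $S$ has $\sum_{j\in S}p_j\le P$, and
$$V(S)R(S)^2=\sum_{j\in S}p_j-\sum_{j\in S}v_j\big(r_j-R(S)\big)^2.$$
Since $v_j\ge30G^4$, the last sum is at least $30G^4/(2\cdot9G^4)>1$ whenever $S$ mixes two triples. So a feasible set with $V(S)R(S)^2>P-1$ comes from one triple and has $\sum_{j\in S}p_j=P$.

Such a set has at most three products, and the remainder of each $p_j$ modulo $12b$ is below $4b$. The only way to write $34$ as a sum of terms from $\{10,11,13\}$ uses each once. Hence, $S$ has one product from each sequence, their offsets add up to $T_t$, and feasibility gives $\sum_{j\in S}a_j\le B$. Conversely, a solution to the decision problem gives a feasible set with $V(S)R(S)^2=P$.

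Feasible sets have $V(S)\le P$. Therefore, $v_0z^*\ge\sqrt P\,(1-P^{-3/2})$ if the answer is yes, and $v_0z^*\le\sqrt P\,(1-1/(2P))$ if it is no. Accuracy $\epsilon=1/(4P)$ separates these cases. Finally, $n=O(L^{6/5})$ and $1/\epsilon=O(L^{4/5})$. □

## 7 Conclusions

We gave a randomized approximation scheme for a space constraint across nests. Its leading power of $1/\epsilon$ is below $5/2$, and this power is not multiplied by the number of nests when the dissimilarity parameters stay away from one. Theorems 1 and 11 together show that going below $5/2$ is equivalent to truly subquadratic $(\min,+)$-convolution. Reaching the exponent $2$ of the knapsack schemes in Mao (2024) and Chen et al. (2024) would solve the decision version of convolution in about $L^{8/5}$ operations.

Our results concern asymptotic running time, and we have not implemented the algorithm. They do not cover dissimilarity parameters above one or no purchase options within nests. It remains open whether the factor $m_0+1$ can be removed and whether the term $m\,\epsilon^{-3/2}$ can be reduced.
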